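# BLOCKWISE UNIQUENESS AND RANK ADDITIVITY FOR CANDECOMP/PARAFAC OF DIRECT SUMS OF THREE-WAY ARRAYS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether uniqueness of a CANDECOMP/PARAFAC (CP) decomposition can be verified block by block when a complex three-way array is a direct sum. We show that it cannot: there are two arrays with unique decompositions whose direct sum has the expected rank but no unique loading matrix. For a generic $I\times n\times n$ block of rank $R$, with $4\le I\le n$, we find the exact threshold. Its rank adds to that of every second block if and only if $R\le 2n$. If its decomposition is unique, then the block decomposition is unique for every uniquely decomposable second block if and only if $R\le 2n$. The negative results come from an explicit construction. For every $I\times J\times K$ array $\mathcal T$, it gives an array $\mathcal X$ such that $\operatorname{rank}(\mathcal T\oplus\mathcal X)-\operatorname{rank}(\mathcal X)$ is at most $I+J+K$ minus the slice rank of $\mathcal T$. In particular, for each $n\ge3$, the $n\times n$ matrix multiplication tensor is a summand of an explicit integer counterexample to Strassen's direct sum conjecture.

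**Key words.** CANDECOMP/PARAFAC, uni-mode uniqueness, partial uniqueness, direct sum, tensor rank, slice rank

**AMS subject classifications.** 15A69, 68Q17

## 1. Introduction

The CANDECOMP/PARAFAC (CP) model [5, 13] writes a three-way array as a sum of outer products,

$$\mathcal T=[\mathbf A,\mathbf B,\mathbf C]=\sum_{r=1}^R a_r\circ b_r\circ c_r. \tag{1.1}$$

The loadings $a_r,b_r,c_r$ are the columns of $\mathbf A,\mathbf B,\mathbf C$. We work over $\mathbb C$. The least possible $R$ is $\operatorname{rank}(\mathcal T)$, and a decomposition of that length is *minimal*. The decomposition (1.1) is *essentially unique* if every decomposition with $R$ terms has the same terms. It is then minimal, and we call $\mathcal T$ *identifiable*.

The classical test for uniqueness is Kruskal's [16]; see [8, 20] for later ones. Guo, Miron, Brie, and Stegeman [12] showed how to divide the problem into smaller ones. They partition the terms into blocks whose first mode spans form a direct sum. Their Theorem 3.1 says that if $\mathbf A$ is unique up to permutation and scaling of columns ("uni-mode uniqueness"), then the blocks are determined and each can be examined separately.

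The hypothesis on $\mathbf A$ still concerns the whole array. A fully blockwise test would replace it by uniqueness of the blocks. The most favorable setting for such a test is the *direct sum* $\mathcal T\oplus\mathcal X$, where the blocks occupy independent subspaces in all three modes. Joining minimal decompositions of $\mathcal T$ and $\mathcal X$ gives a *block decomposition* of the sum. If both blocks are identifiable, is it essentially unique?

Strassen [25] conjectured that a block decomposition is always minimal. Shitov [24] disproved this by a dimension count, with two specially built summands. That argument leaves open whether the summands can be identifiable, and which arrays can occur as a summand at all.

In this paper we fix one block $\mathcal T$ and let its partner $\mathcal X$ vary. We give a condition on $\mathcal T$ under which the blockwise test is valid for every partner. In the other direction, we build for every $\mathcal T$ an identifiable partner next to which $\mathcal T$ costs only a linear number of extra terms. For generic $n\times n\times n$ blocks with $n\ge4$, the two results meet at rank $2n$. Such blocks remain identifiable up to a rank of order $n^2$ [6], so for large $n$ the blockwise test fails over most of their identifiable range.

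Section 2 states the results for a prescribed block, and section 3 gives the threshold for generic blocks. Section 4 contains two examples. Earlier work is compared in section 5, and section 6 concludes. The longer proofs are in the appendices.

## 2. Direct sums with a prescribed block

The $j$th *mode space* of an array is the span of its mode-$j$ fibers, and $r_j(\cdot)$ is its dimension. *Slices* are the matrices obtained by fixing the first index. We use two standard facts.

- **(F1)** In a minimal decomposition, the matrices $b_r\circ c_r$ are linearly independent, and likewise for the other pairs of modes. Hence the loadings lie in the mode spaces.
- **(F2)** An essentially unique decomposition has no two collinear loadings in any mode.

### 2.1. A condition for blockwise assessment

For an $I\times J\times K$ array $\mathcal T$, define

$$\tau(\mathcal T)=\min_{\mathcal S}\big(\operatorname{rank}(\mathcal T-\mathcal S)+r_2(\mathcal S)+r_3(\mathcal S)\big), \tag{2.1}$$

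where $\mathcal S$ runs over arrays of the same size. Taking $\mathcal S=0$ gives $\tau(\mathcal T)\le\operatorname{rank}(\mathcal T)$.

**Theorem 2.1.** *Let $\mathcal T$ and $\mathcal X$ be three-way arrays.*

1. $\operatorname{rank}(\mathcal T\oplus\mathcal X)\ge\operatorname{rank}(\mathcal X)+\tau(\mathcal T)$.
2. *The inequality is strict if $\mathcal X$ is identifiable and $\tau(\mathcal T)<\operatorname{rank}(\mathcal T)$.*
3. *If both arrays are identifiable and $\tau(\mathcal T)=\operatorname{rank}(\mathcal T)$, then the block decomposition of $\mathcal T\oplus\mathcal X$ is essentially unique.*

*Proof.* See Appendix A. ∎

Part 1 is essentially the elimination argument of [11]; parts 2 and 3 come from its equality case. By induction, part 3 applies to any number of identifiable blocks, all but one of which satisfy $\tau=\operatorname{rank}$.

This condition can sometimes be certified by one matrix rank. For $0\le p<I$, the Koszul flattening [18] is the map

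$$\Lambda^p\mathbb C^I\otimes(\mathbb C^J)^*\to\Lambda^{p+1}\mathbb C^I\otimes\mathbb C^K,\qquad \omega\otimes\phi\mapsto\sum_r\phi(b_r)\,(a_r\wedge\omega)\otimes c_r .$$

**Corollary 2.2.** *If $\operatorname{rank}(\mathcal T)=R$ and this map has rank greater than $(R-1)\binom{I-1}{p}$, then $\tau(\mathcal T)=R$.*

*Proof.* The flattening is linear in the array, and a rank-one array gives rank $\binom{I-1}p$. An array $\mathcal S$ gives rank at most

$$\min\Big(r_2(\mathcal S)\tbinom Ip,\ r_3(\mathcal S)\tbinom I{p+1}\Big)\le\big(r_2(\mathcal S)+r_3(\mathcal S)\big)\tbinom{I-1}p .$$

So every value in (2.1) exceeds $R-1$. ∎

### 2.2. Partners for which blockwise assessment fails

The *slice rank* $\operatorname{sr}(\mathcal T)$, introduced by Tao (see [3]), is the least value of $\dim F_1+\dim F_2+\dim F_3$ over subspaces such that

$$\mathcal T\in F_1\otimes\mathbb C^J\otimes\mathbb C^K+\mathbb C^I\otimes F_2\otimes\mathbb C^K+\mathbb C^I\otimes\mathbb C^J\otimes F_3 .$$

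**Theorem 2.3.** *For every $I\times J\times K$ array $\mathcal T$ there is an array $\mathcal X$ with*

$$\operatorname{rank}(\mathcal T\oplus\mathcal X)\le\operatorname{rank}(\mathcal X)+I+J+K-\operatorname{sr}(\mathcal T). \tag{2.2}$$

*It is constructed explicitly from any $Q$-term decomposition of $\mathcal T$, and its dimensions are $O(Q^5)$. If that decomposition has integer loadings, then $\mathcal X$ has integer entries.*

*Proof.* See Appendices B and C. ∎

The construction rests on one identity. If $v_1+\dots+v_s=0$, then

$$\sum_{j}(v_j+x)\circ(v_j+y)\circ(v_j+z)=s\,x\circ y\circ z+\sum_j\big(v_j\circ v_j\circ v_j+x\circ v_j\circ v_j+v_j\circ y\circ v_j+v_j\circ v_j\circ z\big). \tag{2.3}$$

Thus $s$ terms of the partner can carry one term of $\mathcal T$, and other terms of the partner can cancel the three cross sums. The difficulty is to show that this freedom does not lower the rank of the partner itself by much.

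Call $\mathcal T$ *full* if $\operatorname{sr}(\mathcal T)=I$ and every nontrivial linear combination of its $I$ slices has rank at least two.

**Theorem 2.4.** *For every full $I\times J\times K$ array $\mathcal T$ there is an identifiable array $\mathcal X$ such that $\mathcal T\oplus\mathcal X$ has a decomposition with at most $\operatorname{rank}(\mathcal X)+J+K+1$ terms. In each mode, some loading of this decomposition has nonzero components in both blocks.*

*Proof.* See Appendix D. ∎

If $\operatorname{rank}(\mathcal T)>J+K$, it follows that none of the three loading matrices of a block decomposition is essentially unique.

For $3\le I\le J\le K$, a sum of $R\ge I+1$ generic terms is full. Indeed, both requirements are Zariski open, so one example of each suffices. The diagonal array with $I$ terms has slice rank $I$ [3]. For $I+1$ generic terms, a nontrivial combination of slices involves $k\ge2$ terms. By Sylvester's inequality its rank is at least $2\min(k,I)-k\ge2$.

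**Corollary 2.5.** *For every $I\times J\times K$ array $\mathcal T$ there is an identifiable array $\mathcal X$ with*

$$\operatorname{rank}(\mathcal T\oplus\mathcal X)\le\operatorname{rank}(\mathcal X)+I+J+K+2 .$$

*Proof.* Assume $I\le J\le K$. If $I\le2$, then $\operatorname{rank}(\mathcal T)\le J+K$ and any identifiable $\mathcal X$ will do. Otherwise take a full array $\mathcal N$ of rank at most $I+1$. By openness, $\mathcal T+t\mathcal N$ is full for large $t$. Apply Theorem 2.4 to it, and remove $t\mathcal N$ with $I+1$ further terms. ∎

## 3. The threshold for generic blocks

A *generic array of rank $R$* is one of the form (1.1) with loadings outside a proper algebraic subset, where $R$ is at most the generic rank of the format.

**Theorem 3.1.** *Let $4\le I\le n$, and let $\mathcal T$ be a generic $I\times n\times n$ array of rank $R$.*

1. *The minimum of $\operatorname{rank}(\mathcal T\oplus\mathcal X)-\operatorname{rank}(\mathcal X)$ over all $\mathcal X$ is $\min(R,2n)$.*
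2. *The minimum over all identifiable $\mathcal X$ is $\min(R,2n+1)$.*
3. *Suppose $\mathcal T$ is identifiable. The block decomposition of $\mathcal T\oplus\mathcal X$ is essentially unique for every identifiable $\mathcal X$ if and only if $R\le2n$.*

*Proof.* See Appendix E. ∎

For identifiable blocks there are therefore three regimes. Up to $R=2n$, both rank and uniqueness pass to the direct sum. At $R=2n+1$, ranks still add but uniqueness can be lost. Beyond that, both can fail.

## 4. Examples

*Example 1.* A generic $6\times6\times6$ array $\mathcal T$ of rank 13 is identifiable [6, 7]. Let $\mathcal X$ be its partner from Theorem 2.4. By Theorem 3.1(2), the direct sum has rank $\operatorname{rank}(\mathcal X)+13$. So both blocks are identifiable, they are independent in every mode, and their ranks add. Nevertheless there is a second minimal decomposition, with different loadings in all three modes. The global uni-mode hypothesis in [12, Theorem 3.1] therefore cannot be replaced by identifiability of the blocks. For a generic block of this size and rank 12, no such partner exists.

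*Example 2.* Let $\mathcal M_n$ be the $n^2\times n^2\times n^2$ array of $n\times n$ matrix multiplication. It has slice rank $n^2$ [3], as the following argument recalls. The combination of slices indexed by a matrix $W$ has rank $n\operatorname{rank}(W)$. For $W$ annihilating $F_1$, this rank is at most $\dim F_2+\dim F_3$. A space of $n\times n$ matrices of rank at most $k$ has dimension at most $kn$ [10]. Hence $n^2-\dim F_1\le\dim F_2+\dim F_3$.

Applied to the usual $n^3$ terms, Theorem 2.3 gives an explicit integer array $\mathcal X_n$ with

$$\operatorname{rank}(\mathcal M_n\oplus\mathcal X_n)\le\operatorname{rank}(\mathcal X_n)+2n^2 .$$

Bläser [2] proved $\operatorname{rank}(\mathcal M_n)\ge2n^2+n-2$ for $n\ge3$. So Strassen's conjecture fails for each of these pairs. The partners are very large, with dimensions between $10^{13}$ and $10^{14}$ for $n=3$, and no faster algorithm for matrix multiplication follows.

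The restriction $n\ge3$ is necessary, because $\tau(\mathcal M_2)=7=\operatorname{rank}(\mathcal M_2)$. Suppose that some $\mathcal S$ gave a value at most 6 in (2.1). An array of size $2\times k\times4$ with $k\le4$ has rank at most $k+2$ [1]. If $r_2(\mathcal S)\le2$ or $r_3(\mathcal S)\le2$, it follows that $\operatorname{rank}(\mathcal S)\le r_2(\mathcal S)+r_3(\mathcal S)$, and so $\operatorname{rank}(\mathcal M_2)\le6$. Otherwise $r_2(\mathcal S)=r_3(\mathcal S)=3$ and $\mathcal S=\mathcal M_2$. Both cases are impossible.

## 5. Comparison to earlier results on direct sums

### 5.1. Positive results

Additivity of rank is known when one summand has a mode of dimension two [15], and for various summands of small rank or size [4]. It is also known for summands whose rank is determined by substitution in two modes [17], and for Hankel summands [19]. Whether all minimal decompositions split was considered in [9]. The preprint [11] treats sums of generic cubical arrays, using elimination in two modes and matroid union. There both summands are generic, whereas the partner in Theorem 3.1 is arbitrary. Our theorem shows that the bound from elimination in two modes is then optimal.

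### 5.2. Negative results

Sharing terms between two independent computations goes back to Pan's trilinear aggregation [22] and to Schönhage's counterexample for border rank [23]. We take from Shitov [24] the plan of absorbing the cross terms into adjoined slices, and of reducing slices of higher rank to slices of rank one. The substitution argument for adjoined rank-one slices is classical; see [14].

Three things are added here. Identity (2.3) places all adjoined slices in the partner, so the other summand can be prescribed. The rank of the partner is bounded through the splitting theorem of Lovitz and Petrov [20], with no genericity. Finally, slices are adjoined through an incidence matrix, in a way that preserves uniqueness. We know of no earlier counterexample with identifiable summands, or with matrix multiplication as a summand.

## 6. Conclusions

Identifiability of the blocks of a CP model does not imply uniqueness of the block decomposition, or even of one of its loading matrices. For identifiable generic $I\times n\times n$ blocks with $4\le I\le n$, the blockwise test is valid exactly up to rank $2n$. For an arbitrary block $\mathcal T$, the least increase in rank that it can cause lies between $\tau(\mathcal T)$ and $I+J+K-\operatorname{sr}(\mathcal T)$. We have not determined its exact value for every array, nor tried to minimize the size of the partner.

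## Appendix A. Proof of Theorem 2.1

Take a minimal decomposition

$$\mathcal T\oplus\mathcal X=\sum_{r=1}^N(x_r+a_r)\circ(y_r+b_r)\circ(z_r+c_r),$$

with $x_r,y_r,z_r$ in the spaces of $\mathcal T$ and $a_r,b_r,c_r$ in those of $\mathcal X$. For an index set $S$, let $Y(S)$ and $Z(S)$ be the spans of the corresponding $y_r$ and $z_r$.

Call an index set *independent* if it is a disjoint union $D_2\cup D_3$ with $(y_r)_{r\in D_2}$ and $(z_r)_{r\in D_3}$ linearly independent. By the matroid union theorem [21], this defines a matroid in which a set $E$ has rank

$$\min_{S\subseteq E}\big(|E\setminus S|+\dim Y(S)+\dim Z(S)\big). \tag{A.1}$$

Let $\mu$ be the rank of the matroid. Taking $\mathcal S=\sum_{r\in S}x_r\circ y_r\circ z_r$ in (2.1) shows that $\mu\ge\tau(\mathcal T)$.

Given a basis $D=D_2\cup D_3$, choose linear maps with $\Psi y_r=-b_r$ on $D_2$ and $\Xi z_r=-c_r$ on $D_3$. Apply $x+a\mapsto a$, $y+b\mapsto\Psi y+b$, and $z+c\mapsto\Xi z+c$ to the three modes. This gives

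$$\mathcal X=\sum_{r\notin D}a_r\circ(b_r+\Psi y_r)\circ(c_r+\Xi z_r). \tag{A.2}$$

Hence $N\ge\operatorname{rank}(\mathcal X)+\mu$, which proves part 1.

Now suppose that $\mathcal X$ is identifiable and $N=\operatorname{rank}(\mathcal X)+\tau(\mathcal T)$. Then $\mu=\tau(\mathcal T)$, and (A.2) is the unique decomposition of $\mathcal X$ for every basis $D$. Below, "circuit" means a circuit with at least two elements. The loops are the indices with $y_r=0$ and $z_r=0$.

Let $r,r'$ be distinct elements of a circuit $C$. Extend $C\setminus\{r\}$ to a basis, and exchange $r'$ for $r$. Both bases give the same first mode loadings in (A.2), so $a_r$ and $a_{r'}$ are nonzero and collinear. If two distinct circuits met, every basis would omit at least two elements of their union, against (F2). So the circuits are disjoint. The bases are thus obtained by deleting the loops and one element of each circuit.

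Fix a circuit $C$. A minimizing set in (A.1) for $E=C$ is dependent, so it equals $C$. Therefore

$$|C|-1=\dim Y(C)+\dim Z(C). \tag{A.3}$$

For a basis $D_2\cup D_3$, it follows that $D_2\cap C$ indexes a basis of $Y(C)$ and $D_3\cap C$ indexes a basis of $Z(C)$. Project onto $Y(C)$ so as to kill the $y_r$ with $r\in D_2\setminus C$, and onto $Z(C)$ so as to kill the $z_r$ with $r\in D_3\setminus C$. These projections kill $y_r\circ z_r$ for all $r\notin C$, including the elements of other circuits. Applying them to the zero block $\sum_r a_r\circ y_r\circ z_r=0$ yields

$$\sum_{r\in C}\lambda_r\,y_r\circ z_r=0,\qquad\text{with all }\lambda_r\ne0 .$$

We can therefore eliminate any one term of each circuit from $\mathcal T=\sum_r x_r\circ y_r\circ z_r$. For every basis $D$ this gives

$$\mathcal T=\sum_{r\in D}x_r'\circ y_r\circ z_r. \tag{A.4}$$

So $\operatorname{rank}(\mathcal T)\le\mu=\tau(\mathcal T)$, which proves part 2.

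Under the hypotheses of part 3, equality holds in part 1, and (A.4) is the unique decomposition of $\mathcal T$ for every $D$. Suppose a circuit $C$ exists. The exchange argument shows that its $y_r$ are nonzero and collinear, and so are its $z_r$. Then $|C|=3$ by (A.3), and (A.4) contradicts (F2).

Hence the non-loops form a basis $D$. We obtain the minimal decompositions $\mathcal T=\sum_{r\in D}x_r\circ y_r\circ z_r$ and $\mathcal X=\sum_{r\notin D}a_r\circ b_r\circ c_r$. By (F1), the three zero blocks with two modes in $\mathcal T$ force $a_r,b_r,c_r$ to vanish for $r\in D$. The zero block $\sum_r x_r\circ b_r\circ c_r$ then forces $x_r=0$ for $r\notin D$. So the given decomposition is the block decomposition. ∎

## Appendix B. Adjoining slices while preserving uniqueness

The first lemma writes a matrix as a sum of rank-one matrices that are difficult to use separately.

**Lemma B.1.** *Let $M\in V\otimes V$ and let $\sigma\ge\dim V\ge1$ be an integer. There are spaces $P,P'$ and $O(\sigma^2)$ rank-one matrices $U_i\in(V\oplus P)\otimes(V\oplus P')$, with sum $M$, such that:*

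1. *for any set of at most $6\sigma$ of the $U_i$, the left factors are independent modulo $V$, and so are the right factors;*
2. *if the $P\otimes P'$ component of $\sum_i\lambda_iU_i$ has rank at most $\sigma$, then all but at most $6\sigma$ of the $\lambda_i$ are equal.*

*Proof.* Let $q$ be the least prime with $q\ge36\sigma$. Consider the $q^2$ points $p$ and the $q^2$ nonvertical lines $\ell$ of $\mathbb F_q^2$. Let $H$ be their incidence matrix, with rows $h_p$ and columns $h_\ell$. Each row and column has $q$ ones. Two rows, or two columns, have at most one of them in common. Write $e_p,e_\ell$ for the unit vectors.

Put $k=\dim V$ and write $M=\sum_{i=1}^kb_i\circ c_i$, using the rows of $M$. Let $p_i=(0,i)$, and let $\ell_i$ be the horizontal line through $p_i$. Let $P$ be spanned by the $e_p$ with $p\notin\{p_i\}$, and $P'$ by the $e_\ell$ with $\ell\notin\{\ell_i\}$. Define linear maps $f,g$ as the identity on $P$ and $P'$, respectively, and by

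$$f(e_{p_i})=b_i,\qquad g(e_{\ell_i})=c_i-\sum_{\ell\ni p_i,\ \ell\ne\ell_i}e_\ell .$$

Then $g(h_{p_i})=c_i$. Modulo $V$, the kernels of $f$ and $g$ are spanned by the $e_{p_i}$ and the $h_{p_i}$, respectively. Take

$$U_\ell=f(h_\ell)\circ g(e_\ell)\quad\text{for all }\ell,\qquad U_p=-f(e_p)\circ g(h_p)\quad\text{for }p\notin\{p_i\}.$$

Since $\sum_\ell h_\ell\circ e_\ell=H=\sum_pe_p\circ h_p$, these matrices sum to $M$.

Any fewer than $q$ distinct vectors among the $e_p$ and $h_\ell$ are independent, because each $h_\ell$ has a nonzero coordinate at which all the others vanish. The same holds for the $e_\ell$ and $h_p$. As $6\sigma+k<q$, this proves part 1.

For part 2, set $\lambda_{p_i}=0$. The matrix with entries $H_{p\ell}(\lambda_\ell-\lambda_p)$ has rank at most $\sigma+2k\le\theta$, where $\theta=3\sigma$. Call a point or line *heavy* if its row or column in this matrix has more than $\theta$ nonzero entries, and *light* otherwise. Among $\theta+1$ heavy rows, each would have a nonzero entry where the others vanish, so they would be independent. Thus there are at most $\theta$ heavy points, and likewise at most $\theta$ heavy lines.

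A light point lies on at least $q-2\theta$ light lines with the same value of $\lambda$. Each of these contains at least $q-2\theta-1$ other light points with that value. So the value occurs at $(q-2\theta)(q-2\theta-1)>q^2/2$ points or more. All light points therefore have the same value, and the light lines share it. There are at most $2\theta=6\sigma$ exceptions. ∎

Let $\mathcal G\in V\otimes V\otimes V$. For $j=1,2,3$, let $L_j$ be a linearly independent list of matrices in $V\otimes V$. Write $\alpha\circ_jM$ for the array with the vector $\alpha$ in mode $j$ and the matrix $M$ in the other two modes. For a family $\alpha=(\alpha_M)$, with one vector for each entry of each list, put

$$\mathcal G[\alpha]=\mathcal G+\sum_{j=1}^3\sum_{M\in L_j}\alpha_M\circ_jM .$$

Let $\rho$ be the minimum rank of $\mathcal G[\alpha]$ when all $\alpha_M$ lie in $V$.

**Proposition B.2.** *There are an array $\mathcal X$, on spaces containing $V$, and an integer $m$ with the following properties.*

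1. *For every $\alpha$, with vectors in any larger spaces, $\mathcal X-\mathcal G[\alpha]$ is a sum of $m$ outer products.*
2. $\operatorname{rank}(\mathcal X)=m+\rho$.
3. *Suppose that $\rho$ is attained at only one family $\alpha^*$ in $V$, and that $\mathcal G[\alpha^*]$ is identifiable. Suppose also that every rank-one matrix in the span of a list is a multiple of a member of that list. Then $\mathcal X$ is identifiable.*

*Proof.* Fix $\sigma\ge\max(\dim V,\operatorname{rank}\mathcal G)$. Replace each listed matrix $M$ of rank at least two by the group of matrices from Lemma B.1, with new spaces $P,P'$ for each group. A listed matrix of rank one forms a group by itself.

Let $W_j$ be the direct sum of $V$ and all new spaces occurring in mode $j$. Let $U_{ji}$ run over the matrices obtained from $L_j$, and let $E_j$ be another new space with basis $e_{ji}$. Define

$$\mathcal X=\mathcal G+\sum_{j,i}e_{ji}\circ_jU_{ji}\ \in\ \bigotimes_{j=1}^3(E_j\oplus W_j),\qquad m=\sum_j\dim E_j .$$

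Each group sums to its matrix $M$. So $\mathcal X-\mathcal G[\alpha]=\sum_{j,i}(e_{ji}-\alpha_M)\circ_jU_{ji}$, which proves part 1.

*Rank-one matrices in the span.* Fix $j$, and consider a combination of the $U_{ji}$ of rank at most one. By Lemma B.1(2), it equals $\sum_M\mu_MM$ plus nonzero multiples of at most $6\sigma$ exceptional matrices from each group. By Lemma B.1(1), its rank is the rank of $\sum_M\mu_MM$ plus the number of exceptions. Hence the $U_{ji}$ are independent. Under the hypotheses of part 3, their multiples are the only rank-one matrices in their span.

*The rank.* Take a minimal decomposition of $\mathcal X$. By part 1 it has $N\le m+\rho$ terms. Since the $U_{1i}$ are independent, we can choose $\dim E_1$ terms whose first factors form a basis modulo $W_1$. Project mode 1 onto $W_1$ along these factors. Do the same in mode 2 and then in mode 3, using the remaining terms. We obtain an array

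$$\mathcal H=\mathcal G+\sum_{j,i}\xi_{ji}\circ_jU_{ji},\qquad\operatorname{rank}(\mathcal H)\le N-m\le\rho\le\sigma,$$

where $\xi_{ji}\in W_j$ is the image of $e_{ji}$.

Fix a group from Lemma B.1, and project its two matrix modes onto its spaces $P$ and $P'$. This kills $\mathcal G$ and all other groups, because each of them has a matrix factor in at least one of these two modes. In the remaining mode, apply a functional that separates the distinct $\xi_{ji}$. By Lemma B.1(2), all but at most $6\sigma$ vectors of the group equal one vector $\alpha_M$. Therefore $\mathcal H$ is $\mathcal G[\alpha]$ plus nonzero exceptional terms $(\xi_{ji}-\alpha_M)\circ_jU_{ji}$.

Suppose that there is an exception, say with $j=1$. By Lemma B.1(1), the projection of $\mathcal H$ onto the spaces $P,P'$ of its group is nonzero. So a minimal decomposition of $\mathcal H$ has a second factor outside $V$. Project the three modes onto $V$ as follows:

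- in mode 2, kill that factor;
- in mode 3, kill the third factors of all exceptional terms with $j=1,2$;
- in mode 1, kill the first factors of all exceptional terms with $j=3$.

The last two projections exist by Lemma B.1(1). The result is some $\mathcal G[\alpha']$, with $\alpha'$ in $V$, of rank at most $\rho-1$. This is impossible.

Thus $\mathcal H=\mathcal G[\alpha]$. Projecting onto $V$ gives $\operatorname{rank}(\mathcal H)\ge\rho$, which proves part 2.

*Uniqueness.* Under the hypotheses of part 3, every choice of projections onto $V$ sends $\alpha$ to $\alpha^*$. Hence $\alpha=\alpha^*$. The kernel of the first projection onto $W_1$ is therefore always

$$E_1'=\operatorname{span}_i(e_{1i}-\alpha^*_M).$$

Any term whose first factor lies outside $W_1$ can be included among the chosen terms. So every first factor lies in $E_1'$ or in $W_1$. Starting the elimination with another mode gives the same conclusion there.

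Each term thus lies in one block of $\bigotimes_j(E_j'\oplus W_j)$, and the decomposition is a union of minimal decompositions of the blocks of $\mathcal X$. The nonzero blocks are $\mathcal G[\alpha^*]$ and the three arrays $\sum_i(e_{ji}-\alpha_M^*)\circ_jU_{ji}$. The first is identifiable by assumption. A minimal decomposition of one of the others gives a basis of $\operatorname{span}_i(U_{ji})$ consisting of rank-one matrices. Such a basis is unique up to order and scaling. ∎

## Appendix C. Proof of Theorem 2.3

We begin with two lemmas. A list of nonzero vectors is *connected* if it cannot be partitioned into two nonempty lists whose spans meet only in zero. Every list is partitioned into connected components whose spans form a direct sum.

**Lemma C.1** (Lovitz and Petrov [20, Theorem 4]). *Suppose a list of at least two rank-one three-way arrays is connected, and its factors span spaces of dimensions $d_1,d_2,d_3$. Then the list spans a space of dimension at least $d_1+d_2+d_3-2$.*

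**Lemma C.2.** *Let $t=a\circ b\circ c\ne0$. If two of its factors lie outside the corresponding mode spaces of $\mathcal Z$, then $\operatorname{rank}(\mathcal Z+t)=\operatorname{rank}(\mathcal Z)+1$. If all three do, then $t$ occurs in every minimal decomposition of $\mathcal Z+t$.*

*Proof.* Say that $b$ and $c$ lie outside. Some term of a minimal decomposition of $\mathcal Z+t$ has its second factor outside the second mode space of $\mathcal Z$. Project onto the mode spaces of $\mathcal Z$, killing that factor and $c$. This proves the first assertion.

For the second, use (F1) to give every term an $a$-, a $b$-, and a $c$-coordinate modulo the mode spaces of $\mathcal Z$. Some term has all three nonzero. Suppose another term has a nonzero coordinate, say its $c$-coordinate. We could then kill the first term in mode 2, the second in mode 3, and $t$ in mode 1. This would lower the rank by two, which is impossible. So all other terms have zero coordinates. Contracting with any two of the coordinate functionals shows that the first term is $t$. ∎

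*The construction.* We may assume that $\mathcal T\ne0$ and that its mode spaces are $\mathbb C^I,\mathbb C^J,\mathbb C^K$. Deleting dependent coordinates achieves this without changing any rank or the slice rank. Put

$$\beta=I+J+K-\operatorname{sr}(\mathcal T).$$

Write $\mathcal T=\sum_{i=1}^Qx_i\circ y_i\circ z_i$, with zero vectors allowed. Then $I,J,K\le Q$. Let $s=40Q$ and $S=Qs$.

Let $V$ be the direct sum of $Q$ copies of $\mathbb C^{s-1}$. In copy $i$, let $v_{i1},\dots,v_{i,s-1}$ be the unit vectors and let $v_{is}$ be minus their sum. Any fewer than $s$ of these $S$ vectors are independent. We index them by $r=(i,j)$, and write $x_r,y_r,z_r$ for $x_i,y_i,z_i$.

Let $\mathcal G=\sum_rv_r\circ v_r\circ v_r$. Let $L_1$ consist of the $I$ matrices $\sum_r x_r(k)\,v_r\circ v_r$, where $x_r(k)$ is the $k$th entry of $x_r$. Define $L_2$ and $L_3$ likewise from the $y_r$ and $z_r$. The matrix $\sum_jv_{ij}\circ v_{ij}$ is invertible on copy $i$. So every nontrivial combination of a list has rank at least $s-1$.

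A family $\alpha$ now amounts to three linear maps $\Phi,\Psi,\Xi$ on $\mathbb C^I,\mathbb C^J,\mathbb C^K$. By (2.3),

$$\mathcal G[\Phi,\Psi,\Xi]=\sum_rt_r+\mathcal L, \tag{C.1}$$

where

$$t_r=(v_r+\Phi x_r)\circ(v_r+\Psi y_r)\circ(v_r+\Xi z_r),\qquad\mathcal L=-s\sum_i\Phi x_i\circ\Psi y_i\circ\Xi z_i .$$

**Lemma C.3.** *Let $\Phi,\Psi,\Xi$ take values in $V$, with images $P_1,P_2,P_3$ of dimensions $p_1,p_2,p_3$. Let $\lambda=\operatorname{rank}(\mathcal L)$, and let $\Gamma_j$ be the set of $r$ for which the $j$th factor of $t_r$ is zero. Then*

$$\operatorname{rank}\mathcal G[\Phi,\Psi,\Xi]\ge S-\beta .$$

*If equality holds, then:*

1. $p_1+p_2+p_3-\lambda=\beta$;
2. *the sets $\Gamma_j$ are disjoint, and $(v_r)_{r\in\Gamma_j}$ is a basis of $P_j$;*
3. *every minimal decomposition consists of the nonzero $t_r$ and a minimal decomposition of $\mathcal L$.*

*Proof.* Compose $\Phi$ with the quotient map that kills the first factors of a minimal decomposition of $\mathcal L$. The resulting map, together with $\Psi$ and $\Xi$, annihilates $\mathcal T$. Their kernels can serve as $F_1,F_2,F_3$ in the definition of slice rank. Hence

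$$p_1+p_2+p_3-\lambda\le\beta. \tag{C.2}$$

Take a minimal decomposition of (C.1). We may assume it has at most $S$ terms. Whenever one of its terms equals some $t_r$, cancel the pair. Let $\Omega$ be the set of indices $r$ that remain; it contains all $\Gamma_j$. The remaining $N\le|\Omega|$ terms form a minimal decomposition of

$$\mathcal G_\Omega=\sum_{r\in\Omega}t_r+\mathcal L .$$

We must show that $N\ge|\Omega|-\beta$.

*Step 1: $\Omega$ is small.* List the nonzero $t_r$ with $r\in\Omega$, the terms of a minimal decomposition of $\mathcal L$, and the negatives of the $N$ remaining terms. The list sums to zero, and so does each of its components.

Suppose a component has $u$, $l$, and $w$ terms of the three kinds. Let $\nu$ be the sum of the nullities of the three loading matrices of its $u$ terms of the first kind. Its span has dimension at most $u+l+w-1$. So Lemma C.1 gives $3u-\nu\le u+l+w+1$. For $u\ge2$ this implies

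$$w-u\ge u/2-2l-2\nu. \tag{C.3}$$

Inequality (C.3) is trivial for $u=0$. It also holds for $u=1$, since then $l\ge1$ or $w\ge2$ by the cancellation. Finally, it holds for a zero term $t_r$ taken alone, with $u=1$, $l=w=0$, and $\nu\ge1$.

The matrix with all $S$ columns $v_r+\Phi x_r$ has rank at least $\dim V-I$. Its nullity is therefore at most $Q+I\le2Q$, and the same holds in the other modes. Nullities of disjoint sets of columns add up to at most the total nullity. Summing (C.3) and using $\lambda\le Q$, we get

$$0\ge N-|\Omega|\ge|\Omega|/2-2Q-12Q .$$

Thus $|\Omega|\le28Q<s$, and the $v_r$ with $r\in\Omega$ are independent.

*Step 2: the bound.* Modulo $P_j$, the $j$th factor of $t_r$ equals $v_r$. Let $\Omega_j\subseteq\Omega$ index a maximal set of these factors that is independent modulo $P_j$. Then $|\Omega\setminus\Omega_j|\le p_j$. Put

$$\Omega_0=\Omega_1\cap\Omega_2\cap\Omega_3,\qquad\Omega_\infty=\Omega\setminus(\Omega_1\cup\Omega_2\cup\Omega_3).$$

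In mode $j$, apply a linear map that fixes $P_j$ and the factors indexed by $\Omega_0$, and kills those indexed by $\Omega_j\setminus\Omega_0$. The image of $\mathcal G_\Omega$ is $\sum_{r\in\Omega_0}t_r+\mathcal L$ plus at most $|\Omega_\infty|$ rank-one terms. By Lemma C.2 and (C.2),

$$N\ge|\Omega_0|+\lambda-|\Omega_\infty|\ge|\Omega|-\sum_j|\Omega\setminus\Omega_j|+\lambda\ge|\Omega|-\sum_jp_j+\lambda\ge|\Omega|-\beta. \tag{C.4}$$

The second inequality is strict unless the three sets $\Omega\setminus\Omega_j$ are disjoint.

*Step 3: equality.* Suppose that $N=|\Omega|-\beta$. Then (C.4) consists of equalities for every choice of the $\Omega_j$. In particular, part 1 holds and $|\Omega\setminus\Omega_j|=p_j$.

Call the $j$th factor of $t_r$ *free* if it lies outside the span of $P_j$ and the other $j$th factors indexed by $\Omega$. A factor that is not free is omitted by some choice of $\Omega_j$. By disjointness, each $t_r$ with $r\in\Omega$ has at least two free factors. Lemma C.2 then shows that $N$ is $\lambda$ plus the number of nonzero $t_r$ in $\Omega$. So exactly $p_1+p_2+p_3$ of the $t_r$ vanish.

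For $r\in\Gamma_j$ we have $v_r\in P_j$, so $|\Gamma_j|\le p_j$. Part 2 follows. It also follows that $\Omega_j=\Omega\setminus\Gamma_j$ is the only possible choice. A nonzero $t_r$ with $r\in\Omega$ would therefore have three free factors. By Lemma C.2 it would occur among the $N$ terms, and would have been cancelled. Hence $\mathcal G_\Omega=\mathcal L$, which proves part 3. ∎

*Proof of Theorem 2.3.* Apply Proposition B.2 to $\mathcal G$ and $L_1,L_2,L_3$, with $\sigma=S$. By Lemma C.3,

$$\operatorname{rank}(\mathcal X)\ge m+S-\beta .$$

Now let $\Phi,\Psi,\Xi$ be the inclusions of $\mathbb C^I,\mathbb C^J,\mathbb C^K$ into the spaces of $\mathcal T\oplus\mathcal X$. Then $\mathcal L=-s\mathcal T$, and (C.1) gives

$$(s\mathcal T)\oplus\mathcal X=\big(\mathcal X-\mathcal G[\Phi,\Psi,\Xi]\big)+\sum_r(v_r+x_r)\circ(v_r+y_r)\circ(v_r+z_r). \tag{C.5}$$

By Proposition B.2(1), this is a decomposition with $m+S$ terms. Rescaling $\mathbb C^I$ removes the factor $s$, and (2.2) follows.

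There are at most $3Q$ groups, each of size $O(S^2)=O(Q^4)$. Every step in the definition of $\mathcal X$ preserves integer entries. ∎

## Appendix D. Proof of Theorem 2.4

We keep the notation of Appendix C. Since $\mathcal T$ is full, $\beta=J+K$. We will single out one minimizer in Lemma C.3 by adjoining one more slice.

In a decomposition of $\mathcal T$, choose $J$ of the $y_i$ that form a basis, and $K$ of the $z_i$ that form a basis. Add a zero term whose first factor is $0$ and whose other two factors are the sums of these bases. Carry out the construction with this decomposition, and let $o$ be one of the indices $r$ belonging to the added term.

Let $\Delta_2$ consist of the indices $(i,1)$ of the chosen $y_i$, and $\Delta_3$ of the indices $(i,2)$ of the chosen $z_i$. Define $\Psi_0$ and $\Xi_0$ by

$$\Psi_0y_r=-v_r\quad(r\in\Delta_2),\qquad\Xi_0z_r=-v_r\quad(r\in\Delta_3).$$

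At $(0,\Psi_0,\Xi_0)$ we have $\mathcal L=0$, and the $\beta$ terms indexed by $\Delta_2\cup\Delta_3$ vanish. Moreover $t_o=v_o\circ b\circ c$, where

$$b=v_o-\sum_{r\in\Delta_2}v_r,\qquad c=v_o-\sum_{r\in\Delta_3}v_r .$$

Append $b\circ c$ to $L_1$. Any combination involving another member of $L_1$ has rank at least $s-2$. So the list remains independent, and all three lists satisfy the last hypothesis of Proposition B.2(3). The family to be minimized is now

$$\mathcal G[\Phi,\Psi,\Xi]+a\circ b\circ c,\qquad a\in V. \tag{D.1}$$

By Lemma C.3 its rank is at least $S-\beta-1$. This value is attained at $(0,\Psi_0,\Xi_0)$ with $a=-v_o$.

Take any member of (D.1), together with a decomposition into $S-\beta-1$ terms. Appending $-a\circ b\circ c$ gives a decomposition of $\mathcal G[\Phi,\Psi,\Xi]$ with $S-\beta$ terms. It is minimal, so $a\ne0$ and the equality case of Lemma C.3 applies. Each comparison below involves fewer than $s$ of the vectors $v_r$, so we may compare coefficients.

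If the appended term belonged to the decomposition of $\mathcal L$, then $b\in P_2$ and $c\in P_3$ by (F1). This would give $o\in\Gamma_2\cap\Gamma_3$, which is impossible. So it equals a nonzero $t_r$. Comparing second and third factors yields

$$\{o\}\cup\Delta_2\subseteq\{r\}\cup\Gamma_2,\qquad\{o\}\cup\Delta_3\subseteq\{r\}\cup\Gamma_3 .$$

As $\Gamma_2$ and $\Gamma_3$ are disjoint, $r=o$. Hence $\Delta_2\subseteq\Gamma_2$ and $\Delta_3\subseteq\Gamma_3$, which means that $\Psi=\Psi_0$ and $\Xi=\Xi_0$.

These two maps are injective, so Lemma C.3(1) gives $\lambda=p_1$. The slices of $\mathcal L$ span a space of dimension $p_1$, which contains no rank-one matrix because $\mathcal T$ is full. But a decomposition of $\mathcal L$ with $p_1$ terms gives a basis of that space consisting of rank-one matrices. Therefore $p_1=0$, so $\Phi=0$ and $\mathcal L=0$.

It follows that $a=-v_o$, and that the decomposition of (D.1) consists of the nonzero $t_r$ with $r\ne o$. Thus the minimizer is unique, and so is its decomposition. By Proposition B.2, the resulting array $\mathcal X$ is identifiable, of rank $m+S-\beta-1$.

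Finally, (C.5) still holds, with the vector attached to $b\circ c$ set to zero. It has

$$m+S=\operatorname{rank}(\mathcal X)+J+K+1$$

terms. Its loadings $v_r+x_r$, $v_r+y_r$, and $v_r+z_r$ have nonzero components in both blocks whenever $x_r\circ y_r\circ z_r\ne0$. ∎

## Appendix E. Proof of Theorem 3.1

We first show that $\tau(\mathcal T)=\min(R,2n)$. The choices $\mathcal S=0$ and $\mathcal S=\mathcal T$ in (2.1) give the upper bound.

Suppose that for generic $\mathcal T$ some $\mathcal S$ gives a smaller value. Then $\mathcal S\ne0$. Put $b=r_2(\mathcal S)$, $c=r_3(\mathcal S)$, and $d=b+c$, so that $2\le d\le2n-1$. If $R<2n$, add $2n-R$ generic terms to $\mathcal T$. In either case we get a sum of at least $2n$ generic terms that differs from $\mathcal S$ by an array of rank at most $2n-1-d$.

A generic $2\times n\times n$ array has rank $n$, so a generic $4\times n\times n$ array has rank at most $2n$. The first four slices of our sum therefore form a generic $4\times n\times n$ array. Counting the parameters of the rank-one terms, the two mode spaces of $\mathcal S$, and its core gives

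$$4n^2\le(2n-1-d)(2n+2)+b(n-b)+c(n-c)+4bc .$$

Since $4bc-b^2-c^2\le d^2/2$, this implies

$$2n+2\le\tfrac12(d-4)(d-2n).$$

For $2\le d\le2n-1$, the right side is at most $2n-2$. This contradiction proves the formula for $\tau(\mathcal T)$.

If $R\le2n$, then $\tau(\mathcal T)=R$, and all three assertions follow from parts 1 and 3 of Theorem 2.1.

If $R>2n$, then $\tau(\mathcal T)=2n<R$. Parts 1 and 2 of Theorem 2.1 give the lower bounds $2n$ and $2n+1$. By section 2.2 the array $\mathcal T$ is full, so Theorems 2.3 and 2.4 attain these bounds. For the partner in Theorem 2.4, the block decomposition is not essentially unique. ∎
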